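# Can Roughness Make FPCA Reject a True Hypothesis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard test for the mean of $N$ random functions projects the sample mean on estimated principal components. For Gaussian data, this test keeps its asymptotic level however rough the curves are. We show that it can fail completely when the roughness of a curve is related to its leading scores. Assuming equivalence of moments of some order $p>4$ and separation of the tested components, but no independence between scores, we identify the spurious mean that the test detects. It is the mean of a reweighted population in which rough curves count more. For effective rank $o(N)$, this gives a noncentral chi-square approximation and a necessary and sufficient condition for the nominal level. Under the moment condition and with separated leading eigenvalues, an effective rank $o(\sqrt N)$ always suffices, and this order is sharp. In a simple amplitude model, each of the orders $N^{1/2},N^{3/4},N^{5/6},\dots$ occurs as an exact threshold. Finally, for every covariance in the model of Kutta, Dörnemann and Kokoszka with a supercritical first eigenvalue, an arbitrarily small departure from normality can send the type I error to one.

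## 1 Introduction

Hypotheses about functional data are often tested after a reduction by functional principal component analysis (FPCA). Let $X_1,\dots,X_N$ be i.i.d. random functions with sample mean $\bar X$, and let $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of their centered empirical covariance. The hypothesis $H_0:\mathbb EX=0$ is rejected if

$$\widehat S_k=N\sum_{j=1}^k\frac{\langle \bar X,\hat e_j\rangle^2}{\hat\lambda_j}$$

exceeds the $(1-\alpha)$-quantile of $\chi^2_k$. For a fixed distribution with distinct leading eigenvalues, this calibration is justified by the consistency of FPCA; see Horváth and Kokoszka (2012).

Kutta, Dörnemann and Kokoszka (2026), henceforth KDK, model rough curves by a covariance whose effective rank $\mathfrak r$ is of order $N$. For Gaussian data, they prove that eigenvalues above a critical value are estimated with a bias, while those below it are lost. They also apply $\widehat S_k$ to temperature curves and find it conservative. They give a heuristic argument that this is typical, and leave the effect of the unstable eigenfunctions open. Under normality their expectation is correct (Remark 2.4).

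Normality, however, makes the rough part of a curve independent of its leading scores. This is doubtful for data such as river discharges, where wet years may well have more flood peaks. We therefore ask whether roughness can make FPCA detect a mean that does not exist, and how much roughness this takes.

**Example 1** Let $C=\sum_n\lambda_n\,e_n\otimes e_n$ be a covariance from the KDK model with supercritical $\lambda_1$. For independent standard normal variables $Z_n$, put

$$X=\sqrt{\lambda_1}Z_1e_1+\sqrt{1+a\operatorname{sgn}Z_1}\,\sum_{n\ge2}\sqrt{\lambda_n}Z_ne_n .$$

This function has mean zero and covariance $C$, and each score has a symmetric distribution. Curves with a positive first score are slightly rougher than the others. For $a=0$, the test keeps its asymptotic level. We prove that for every sufficiently small fixed $a>0$, the statistic $\widehat S_k$ is at least of order $N$.

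**Interpretation** The functions $\bar X$ and $\hat e_1$ are computed from the same curves. Each curve pulls $\hat e_1$ towards its own rough part and thereby inflates its own empirical score. Rougher curves do so more strongly. If their scores tend to have one sign, the inflations do not cancel.

**Main contributions** Under moment and separation conditions, we compute the resulting drift for arbitrarily dependent scores and $\mathfrak r=O(N)$ (Theorem 2.1). For $\mathfrak r=o(N)$, the test has its nominal level exactly when this drift vanishes. *With separated leading eigenvalues, the threshold up to which the level is guaranteed is $\mathfrak r\asymp\sqrt N$, far below the order $N$ at which FPCA itself breaks down* (Theorems 2.2 and 2.3). Removing the leading term of the drift in general only moves the threshold to a higher power of $N$.

Several earlier ideas are related.

- The order $\sqrt N$ appears in the bias of Gaussian principal components (Koltchinskii, Löffler and Nickl, 2020). Similar rates serve as sufficient conditions in factor analysis (Bai and Ng, 2023).
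- Biases caused by third moments and estimated weights are classical in moment estimation (Newey and Smith, 2004).
- Spiked models with unequal noise levels are studied by Hong, Balzano and Fessler (2018), and weights that depend on a projection of the observation by Lu and Li (2020).
- Wang (2026) allows factors to depend on the noise scale, for a different test that removes the leading components. Bhattacharya, Dey and Mukherjee (2022) study the level of regression tests adjusted for principal components.

To our knowledge, none of these works determines when $\widehat S_k$ is valid. We also cannot use the local laws of Fan, Ma, Paquette and Wang (2026). They require concentration of quadratic forms, which Example 1 violates.

**Organization of the paper** Section 2 states the results. The Supplement contains self-contained proofs. The paper is theoretical and reports no simulations.

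## 2 Main results

### 2.1 Definitions and notations

Let $\mathbb H=L^2([0,1])$, with norm $\|\cdot\|$. We write $\|\cdot\|_{\mathcal L}$ for the operator norm, $\|\cdot\|_p$ for the $L^p$-norm of a real random variable and $|\cdot|$ for the Euclidean norm. The order of self-adjoint operators is $\preceq$, scalars stand for multiples of the identity, and $\lambda_j(A)$ is the $j$th largest eigenvalue of $A$.

The law $P$ of $X$ may depend on $N$, and limits are taken as $N\to\infty$. Throughout, $H_0$ is true. The covariance $C$ of $X$ has eigenpairs $(\lambda_n,e_n)$, and

$$\mathfrak r=\frac{\operatorname{Tr}C}{\lambda_1},\qquad \widehat C=\frac1N\sum_{i=1}^N(X_i-\bar X)\otimes(X_i-\bar X).$$

The integer $k$ is fixed. Let $\xi=(\langle X,e_j\rangle)_{j\le k}$. Let $Y$ be the projection of $X$ on $\mathbb H_\perp=\{e_1,\dots,e_k\}^\perp$, and let $C_\perp$ be its covariance. We regard $\xi$ and $Y$ as functions on $\mathbb H$. Finally, $\chi_k^2(d)$ is a chi-square variable with noncentrality $d$, and *asymptotic level $\alpha$* means that the rejection probability converges to $\alpha$.

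### 2.2 A model for non-Gaussian rough data

The constants $p>4$, $L$ and $\epsilon>0$ below do not depend on $N$.

**(A-1)** (On the data) $\|\langle X,h\rangle\|_p\le L\|\langle X,h\rangle\|_2$ for all $h\in\mathbb H$. Moreover, $\lambda_1\asymp1$ and $\mathfrak r=O(N)$.

**(A-2)** (On the bulk) There are a number $z_0=O(1)$, an operator $0\preceq W^\circ\preceq z_0-\epsilon$ on $\mathbb H_\perp$ and a set $\mathcal E\subset\mathbb H$ with $P(\mathcal E^c)=o(1/N)$ such that

$$q^\circ:=\frac{\langle Y,(z_0-W^\circ)^{-1}Y\rangle}N\le1-\epsilon\ \text{ on }\mathcal E,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\frac{Y\otimes Y}{1-q^\circ}\Big]\preceq W^\circ .$$

For $z\ge z_0$, define a weight function $\omega_z$ by the equations

$$\omega_z=\frac{\mathbf 1_{\mathcal E}}{1-N^{-1}\langle Y,(z-W_z)^{-1}Y\rangle},\qquad W_z=\mathbb E[\omega_z\,Y\otimes Y].\tag{2.1}$$

We take the solution obtained by iteration from $\omega=\mathbf 1_{\mathcal E}$, which exists by Lemma A.1. The reweighted mean and covariance are

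$$m_z=\frac{\mathbb E[\omega_zX]}{\mathbb E\omega_z},\qquad C_z=\mathbb E\big[\omega_z(X-m_z)\otimes(X-m_z)\big].$$

The operator $C_z$ is non-increasing and continuous in $z>z_0$. Hence the first part of the next condition determines, for each $j\le k$, a unique $\theta_j\ge z_0+\epsilon$ with $\lambda_j(C_{\theta_j})=\theta_j$.

**(A-3)** (On the spikes) $\lambda_k(C_{z_0+\epsilon})\ge z_0+\epsilon$, and $|\lambda_i(C_{\theta_j})-\theta_j|\ge\epsilon$ for all distinct $i,j\le k$.

These conditions concern only the population. Condition (A-2) places $z_0$ above the bulk of the empirical spectrum, and (A-3) says that the tested components are supercritical and distinct. We verify both in the settings of Theorems 2.2 and 2.3.

### 2.3 The level of the FPCA test

**Preliminaries** Let $v_j$ be a unit eigenfunction of $C_{\theta_j}$ for the eigenvalue $\theta_j$. Define the *drift* $\delta\in\mathbb R^k$ by

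$$\delta_j=\sqrt{N/\theta_j}\;\langle m_{\theta_j},v_j\rangle .$$

**Mathematical results**

**Theorem 2.1.** Suppose that (A-1)–(A-3) hold.

(i) There is $c>0$ such that, for $j\le k$, we have $\mathbb P(|\langle\hat e_j,v_j\rangle|\ge c)\to1$ and

$$\frac{\sqrt N\langle\bar X,\hat e_j\rangle}{\hat\lambda_j^{1/2}}=\langle\hat e_j,v_j\rangle\,\delta_j+O_P(1).\tag{2.2}$$

In particular, $\widehat S_k\to\infty$ in probability if and only if $|\delta|\to\infty$.

(ii) If $\mathfrak r=o(N)$, then for every fixed $x>0$,

$$\mathbb P(\widehat S_k>x)-\mathbb P\big(\chi_k^2(|\delta|^2)>x\big)\to0.\tag{2.3}$$

In particular, the test has asymptotic level $\alpha$ if and only if $\delta\to0$.

The next result makes the conditions and the leading term of the drift explicit.

**Theorem 2.2.** Suppose that (A-1) holds, that $\mathfrak r=o(N)$, and that $\lambda_j-\lambda_{j+1}$ is bounded away from zero for $j\le k$. Suppose also that $\max_i\|X_i\|^2=o_P(N)$, which is automatic if $\mathfrak r=O(\sqrt N)$. Then (A-2) and (A-3) hold and, for a suitable sign of $v_j$,

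$$\delta_j=\frac{\operatorname{Cov}\big(\xi_j,\langle Y,(\lambda_j-C_\perp)^{-1}Y\rangle\big)}{\sqrt{N\lambda_j}}+o\Big(1+\frac{\mathfrak r}{\sqrt N}\Big).\tag{2.4}$$

The covariance in (2.4) is $O(\mathfrak r)$. Hence the test has asymptotic level $\alpha$ whenever $\mathfrak r=o(\sqrt N)$.

### 2.4 Phase transitions in an amplitude model

As in KDK, let $b:[0,\infty)\to[0,\infty)$ be non-increasing, integrable and Lipschitz at $0$, and let $s_1>\dots>s_K>b(0)>0$. For a scale $r=r_N\to\infty$, put

$$\lambda_n=s_n\quad(n\le K),\qquad \lambda_n=b\big((n-K)/r\big)\quad(n>K).$$

Then $\mathfrak r\asymp r$, and $r=N$ gives the KDK covariance. Define

$$A(s)=\int_0^\infty\frac{b(x)}{s-b(x)}\,dx,\qquad s>b(0).$$

The critical value $s_*>b(0)$ of KDK is the solution of $\int_0^\infty b^2/(s_*-b)^2\,dx=1$.

Let $\sigma:\mathbb R\to(0,\infty)$ be a fixed bounded measurable function with $\mathbb E\sigma^2(Z_1)=1$, and consider

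$$X=\sqrt{s_1}Z_1e_1+\sigma(Z_1)\sum_{n\ge2}\sqrt{\lambda_n}Z_ne_n.\tag{2.5}$$

The mean and covariance of $X$ do not depend on $\sigma$. Write $\gamma_l=\mathbb E[Z_1\sigma^{2l}(Z_1)]$.

**Theorem 2.3.** Let the data follow (2.5).

(i) Let $r=o(N)$ and $k\le K$. If $\ell\ge1$ is the first index with $\gamma_\ell\ne0$, then (2.3) holds with $|\delta|^2$ replaced by

$$\gamma_\ell^2\,N\big(A(s_1)\,r/N\big)^{2\ell}.$$

Thus the test has asymptotic level $\alpha$ if and only if $r=o(N^{1-1/(2\ell)})$. Its type I error tends to one if $r/N^{1-1/(2\ell)}\to\infty$. Every $\ell\ge1$ occurs for some $\sigma$. If all $\gamma_l$ vanish, the test has asymptotic level $\alpha$ for every $r=o(N)$.

(ii) Let $r=N$, $s_1>s_*$ and $\sigma^2=1+a\operatorname{sgn}(\cdot)$. There is $a_0>0$ such that for each $a\in(0,a_0]$ there is $c>0$ with

$$\mathbb P(\widehat S_k\ge cN)\to1\qquad\text{for every fixed }k\ge1 .$$

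**Interpretation for FPCA** By (2.2), the test behaves as if the curves had been drawn from the reweighted population. Part (i) of Theorem 2.3 with $\ell=1$ shows that the order $\sqrt N$ in Theorem 2.2 is sharp. In that range the leading eigenvalues and eigenfunctions are still consistent, so stable FPCA output is no evidence that the test is valid. The cases $\ell\geq2$ show that no fixed number of conditions $\gamma_l=0$ protects the test for all $r=o(N)$. In part (ii), $X$ is within relative $L^2$-distance $a$ of a Gaussian function with the same covariance.

**Proof techniques** We replace the reweighted population by the sample, one curve at a time. Equation (2.1) makes the resolvent an approximate martingale along this path. A trace potential keeps the spectrum below a barrier, and a Gronwall argument then gives errors of order $N^{-1/2}$. Barrier potentials come from Batson, Spielman and Srivastava (2012), Srivastava and Vershynin (2013) and Chafaï and Tikhomirov (2018). The path is a discrete analogue of the characteristics of von Soosten and Warzel (2019).

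**Remark 2.4.**

1) The Gaussian benchmark is known; see Läuter, Glimm and Kropf (1998) and Kropf et al. (2009). We recall the argument, for $N>k$ and $\operatorname{rank}C\ge k$. Let $\widetilde S_k$ be the statistic built from the eigenpairs of $\widetilde C=\widehat C+\bar X\otimes\bar X$. Under normality, $\widetilde S_k/N$ is $\mathrm{Beta}(k/2,(N-k)/2)$. For isometries $U:\mathbb R^k\to\mathbb H$, consider $\det(U^*\widehat CU)/\det(U^*\widetilde CU)$. The leading eigenfunctions of $\widehat C$ maximize the numerator, and those of $\widetilde C$ maximize the denominator. Evaluating the ratio at both gives $(1+\widehat S_k/N)^{-1}\ge1-\widetilde S_k/N$. So $(N-k)\widehat S_k/(Nk)$ is stochastically dominated by $F_{k,N-k}$, whatever the covariance.

2) The drift is avoided if the eigenfunctions are estimated on one part of the sample and Hotelling's test is applied to the scores of the other part.

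3) Theorem 2.1 does not cover subcritical or tied components. For $\mathfrak r\asymp N$ and bounded $\delta$, it gives tightness of $\widehat S_k$ but not its limiting law.

# Supplement

## A Proofs and technical details

Put $\rho=\operatorname{Tr}C/N$ and let $N$ be large. Constants hidden in $\lesssim$ do not depend on $N$. Condition (A-1) and the Minkowski and Cauchy–Schwarz inequalities give, for bounded $B\succeq0$ and real random variables $U$,

$$\|\langle X,BX\rangle\|_{p/2}\le L^2\operatorname{Tr}(BC),\qquad \|\mathbb E[UX]\|+\|\mathbb E[U\,X\otimes X]\|_{\mathcal L}\lesssim\|U\|_2.\tag{A.1}$$

Sections A.1–A.3 assume only (A-1) and (A-2).

### A.1 The weights

**Lemma A.1.** For $z\ge z_0$, the iteration converges to a solution of (2.1), with

$$\mathbf 1_{\mathcal E}\le\omega_z\le1/\epsilon,\qquad C_\perp/2\preceq W_z\preceq W^\circ,\qquad\lambda_{k+1}(C_z)\le z_0-\epsilon .$$

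The quantities $\omega_z$, $W_z$ and $C_z$ are non-increasing in $z$, and $C_z$ is continuous on $(z_0,\infty)$. Uniformly in $z$,

$$\|\omega_z-1\|_2+\|C_z-C\|_{\mathcal L}+\|W_z-C_\perp\|_{\mathcal L}\lesssim\rho+o(N^{-1/2}).\tag{A.2}$$

*Proof.* Both maps in (2.1) preserve order. By induction, the iterates increase, are non-increasing in $z$, and are bounded by $\mathbf 1_{\mathcal E}/(1-q^\circ)$ and $W^\circ$. Dominated convergence shows that the limit solves (2.1).

The iterates are also convex in $z$. This follows by induction, because $x\mapsto1/(1-x)$ is increasing and convex and

$$\langle y,(z-W)^{-1}y\rangle=\sup_h\{2\langle y,h\rangle-z\|h\|^2+\langle h,Wh\rangle\}.$$

Hence $\omega_z$ is pointwise continuous on $(z_0,\infty)$, and $C_z$ is continuous by (A.1).

The formula $\langle h,C_zh\rangle=\min_a\mathbb E[\omega_z(\langle X,h\rangle-a)^2]$ shows that $C_z$ is non-increasing. It also shows that the compression of $C_z$ to $\mathbb H_\perp$ is at most $W_z$, which bounds $\lambda_{k+1}(C_z)$.

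By (A-1), $\mathbb E[\mathbf 1_{\mathcal E^c}\langle Y,h\rangle^2]\le L^2P(\mathcal E^c)^{1/2}\langle h,C_\perp h\rangle$. This gives $W_z\succeq C_\perp/2$. Finally, $|\omega_z-1|\lesssim\mathbf 1_{\mathcal E^c}+\|Y\|^2/N$, so (A.1) implies (A.2). ∎

### A.2 Analysis of the bulk

Put $W_0=W_{z_0}$, $R^\circ=(z_0-W_0)^{-1}$, $\tau=\epsilon/(4z_0)$ and $\beta=(1+\tau)z_0$. We add the curves one at a time and skip those that fail a check. Starting from $\Sigma_0=0$, define

$$B_t=\beta-(1+\tau)(1-t/N)W_0-\Sigma_t,\qquad G_t=B_t^{-1},$$

$$J_t=\mathbf 1_{\mathcal E}\,\mathbf 1\{\langle Y,G_tY\rangle\le\langle Y,R^\circ Y\rangle\},\qquad I_{t+1}=J_t(X_{t+1}),\qquad\Sigma_{t+1}=\Sigma_t+\frac{I_{t+1}}N\,Y_{t+1}\otimes Y_{t+1}.$$

Here $J_t$ is a random function on $\mathbb H$. Write $\mathbb E_t$ for expectation given $X_1,\dots,X_t$. Fix $0<\zeta<1/4-1/p$. Let $T$ be the first $t<N$ with

$$\|G_t\|_{\mathcal L}>N^\zeta\qquad\text{or}\qquad N^{-1}\sum_{i\le t}|\xi(X_i)|^2>2\,\mathbb E|\xi|^2,$$

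and let $T=N$ if there is none.

**Lemma A.2.** Each $B_t$ is positive and invertible. Moreover,

$$\mathbb P(T=N)\to1,\qquad\max_{t<N}\mathbb P(t<T,\ I_{t+1}=0)=o(1/N).$$

Consequently, with probability tending to one, no curve is skipped and $N^{-1}\sum_iY_i\otimes Y_i\preceq z_0+\epsilon/4$.

*Proof. Step 1: a supermartingale.* We have $B_0=(1+\tau)(z_0-W_0)\succeq\epsilon$. Suppose that $B_t$ is positive and invertible. Put

$$D=(1+\tau)W_0/N,\qquad G=(B_t+D)^{-1},\qquad Q_a=\langle Y_{t+1},G^aY_{t+1}\rangle/N .$$

Then $1/\beta\preceq G\preceq G_t$. If $I_{t+1}=1$, then $Q_1\le\langle Y_{t+1},R^\circ Y_{t+1}\rangle/N\le1-\epsilon$. Thus $B_{t+1}$ is positive and invertible, and the Sherman–Morrison formula gives

$$G_{t+1}=G+\frac wN\,GY_{t+1}\otimes GY_{t+1},\qquad w=\frac{I_{t+1}}{1-Q_1}\le\omega_{z_0}(X_{t+1}).\tag{A.3}$$

In particular, $\|G_t\|_{\mathcal L}\le\epsilon^{-t-1}$, so all expectations below are finite. The resolvent identity gives $G_t-G=GDG+GDG_tDG\succeq GDG$. Since $\mathbb E_t[w\,Y_{t+1}\otimes Y_{t+1}]\preceq W_0$, we obtain

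$$\mathbb E_tG_{t+1}\preceq G_t-\frac\tau N\,GW_0G.\tag{A.4}$$

*Step 2: a polynomial bound.* For integers $d\ge1$, let $\Psi_t^{(d)}=\operatorname{Tr}(G_t^d-\beta^{-d})\ge0$. Then $\Psi_0^{(d)}\lesssim\operatorname{Tr}W_0\lesssim N$. Put $\nu_t=\operatorname{Tr}(C_\perp G^2)/N$, which depends only on $X_1,\dots,X_t$. Taking traces in (A.4) and using $W_0\succeq C_\perp/2$ gives $\mathbb E_t\Psi^{(1)}_{t+1}\le\Psi^{(1)}_t-\tau\nu_t/2$. Therefore

$$\mathbb E\sum_{t<N}\nu_t\lesssim N.\tag{A.5}$$

Now fix $d\ge2$. Klein's trace inequality for the convex function $x^d$ yields

$$\operatorname{Tr}(G_t^d-G^d)\ge d\operatorname{Tr}\big(G^{d-1}(G_t-G)\big)\ge d\operatorname{Tr}(G^{d+1}D).$$

Expanding (A.3), we see that $\operatorname{Tr}(G_{t+1}^d-G^d)$ equals $d\,wQ_{d+1}$ plus at most $2^d$ terms

$$w^iQ_{a_1}\cdots Q_{a_i},\qquad i\ge2,\quad a_1,\dots,a_i\ge2,\quad a_1+\dots+a_i=d+i .$$

The first term has conditional mean at most $d\operatorname{Tr}(G^{d+1}D)$. For the others, note that $a\mapsto Q_a$ is log-convex and that $(d,2,1,\dots,1)$ majorizes $(a_1,\dots,a_i)$. Each such term is therefore at most $w^iQ_1^{i-2}Q_2Q_d\lesssim Q_2Q_d$. By (A.1),

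$$\mathbb E_t[Q_2Q_d]\lesssim\frac{\nu_t}N\operatorname{Tr}(C_\perp G^d)\lesssim\frac{\nu_t}N\big(\Psi_t^{(d)}+N\big).$$

Hence, for a constant $c_d$,

$$\big(\Psi_t^{(d)}+N\big)\exp\Big(-\frac{c_d}N\sum_{s<t}\nu_s\Big)$$

is a nonnegative supermartingale. The maximal inequality and (A.5) give $\max_t\Psi_t^{(d)}=O_P(N)$. So $\max_t\|G_t\|_{\mathcal L}=O_P(N^{1/d})$. Choosing $d>1/\zeta$ and applying Chebyshev's inequality to $\sum_i|\xi(X_i)|^2$, we get $\mathbb P(T=N)\to1$.

*Step 3: skipped curves.* Fix a unit vector $y\in\mathbb H_\perp$. By (A.4), $\langle y,(G_{t\wedge T}-G_0)y\rangle$ is at most its martingale part. By (A.3) and (A-1), the martingale increments have $L^{p/2}$-norm $O(N^{2\zeta-1})$. Burkholder's inequality bounds the $L^{p/2}$-norm of their sum by $O(N^{2\zeta-1/2})$. On the other hand, $\langle y,(R^\circ-G_0)y\rangle\ge\tau/\beta\gtrsim1$. Markov's inequality gives, uniformly in $y$ and $t$,

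$$\mathbb P\big(t<T,\ \langle y,G_ty\rangle>\langle y,R^\circ y\rangle\big)\lesssim N^{p\zeta-p/4}=o(1/N).$$

Since $X_{t+1}$ is independent of the past and $P(\mathcal E^c)=o(1/N)$, the bound on skipped curves follows. The last claim follows from a union bound and $B_N=\beta-\Sigma_N\succeq0$. ∎

### A.3 Analysis of resolvent forms

For a finite measure $\mu$ on $\mathbb H$ with second moments, let $M(\mu)=\int Y\otimes Y\,d\mu$. For $z>\|M(\mu)\|_{\mathcal L}$ and affine functions $f,g$ on $\mathbb H$, define

$$\Gamma_z^\mu(f,g)=\int fg\,d\mu+\Big\langle\int fY\,d\mu,\ (z-M(\mu))^{-1}\int gY\,d\mu\Big\rangle .$$

Equivalently,

$$\Gamma_z^\mu(f,f)=\max_{y\in\mathbb H_\perp}\Big\{\int(f+\langle Y,y\rangle)^2d\mu-z\|y\|^2\Big\},\tag{A.6}$$

with maximizer $(z-M(\mu))^{-1}\int fY\,d\mu$. We write $\widehat\Gamma_z$ when $\mu$ is the empirical measure of the sample.

**Lemma A.3.** Let $z_0+\epsilon\le z=O(1)$ be deterministic, and let $d\mu=\omega_z\,dP$. Let $f,g$ be deterministic functions of the form $a+\langle\cdot,h\rangle$ with $|a|+\|h\|=O(1)$.

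(a) It holds that $\widehat\Gamma_z(f,g)-\Gamma^\mu_z(f,g)=O_P(N^{-1/2})$.

(b) If $\rho\to0$ and $f,g$ depend only on $\xi$, then

$$\widehat\Gamma_z(f,g)-\Gamma^\mu_z(f,g)=\frac1N\sum_{i=1}^N\big\{(fg)(X_i)-\mathbb E[fg]\big\}+o_P(N^{-1/2}).$$

*Proof.* By polarization, we may take $f=g$. Put

$$\mu_t=(1-t/N)\mu+\frac1N\sum_{i\le t}I_i\,\delta_{X_i},\qquad R_t=(z-M(\mu_t))^{-1},\qquad\Gamma_t=\Gamma_z^{\mu_t}(f,f),$$

where $\delta_{X_i}$ is a point mass. By Lemma A.2, $\Gamma_N=\widehat\Gamma_z(f,f)$ with probability tending to one. Since $W_z\preceq W_0$, we have $z-M(\mu_t)\succeq B_t+\epsilon/2$. Thus, for every outcome,

$$R_t\preceq 2/\epsilon,\qquad R_t\preceq G_t .$$

For the intermediate measure $\mu_t'=\mu_t-\mu/N$, let $R_t'\preceq R_t$ be the resolvent and $y_t$ the maximizer in (A.6). Put

$$\varphi_t=f+\langle Y,y_t\rangle,\qquad w_t=\frac{J_t}{1-\langle Y,R_t'Y\rangle/N}\in[0,1/\epsilon].$$

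On $\{t<T\}$, we have $\int f^2d\mu'_t\lesssim1$ and $M(\mu_t')\preceq z$. Hence $\|y_t\|\lesssim1$, and $\varphi_t$ is bounded in $L^p(P)$.

Completing the square in (A.6) gives the effect of adding either $I_{t+1}\delta_{X_{t+1}}/N$ or $\mu/N$ to $\mu'_t$:

$$\Gamma_{t+1}=\Gamma_z^{\mu_t'}(f,f)+\frac1N(w_t\varphi_t^2)(X_{t+1}),$$

$$\Gamma_t=\Gamma_z^{\mu_t'}(f,f)+\frac1N\int\varphi_t^2\,d\mu+\frac1{N^2}\Big\|R_t^{1/2}\int\varphi_tY\,d\mu\Big\|^2 .$$

By (A.1), the last term is $O(N^{-2})$ on $\{t<T\}$. Therefore $\Gamma_{t\wedge T}-\Gamma_0$ is the sum of the martingale

$$\frac1N\sum_{s<t\wedge T}\Big\{(w_s\varphi_s^2)(X_{s+1})-\int w_s\varphi_s^2\,dP\Big\},\tag{A.7}$$

the predictable term

$$\frac1N\sum_{s<t\wedge T}\int(w_s-\omega_z)\varphi_s^2\,dP,\tag{A.8}$$

and a remainder $O(1/N)$. The $L^2$-norm of (A.7) is $O(N^{-1/2})$.

To bound (A.8), let

$$\Delta_t=\sup_{h\in\mathbb H_\perp,\ \|h\|=1}\|\langle h,(R_{t\wedge T}-R_0)h\rangle\|_2 .$$

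We have $R_0=(z-W_z)^{-1}$ and $\|R_s'-R_s\|_{\mathcal L}\lesssim1/N$. Hence (2.1) gives

$$|w_s-\omega_z|\lesssim(1-J_s)+\frac{|\langle Y,(R_s-R_0)Y\rangle|}N+\frac{\|Y\|^2}{N^2}.$$

By Fubini's theorem, Lemma A.2 and (A.1),

$$\Big(\mathbb E\Big[\mathbf 1_{s<T}\int(w_s-\omega_z)^2dP\Big]\Big)^{1/2}\lesssim o(N^{-1/2})+\rho\Delta_s .$$

By the Cauchy–Schwarz inequality, the $L^2$-norm of (A.8) is thus at most a constant times $o(N^{-1/2})+\rho N^{-1}\sum_{s<t}\Delta_s$.

For the choice $f=\langle Y,h\rangle$, we have $\Gamma_t=\langle h,(z^2R_t-z)h\rangle$. The preceding bounds are uniform in unit vectors $h$, so

$$\Delta_t\lesssim N^{-1/2}+\frac\rho N\sum_{s<t}\Delta_s .$$

Gronwall's inequality gives $\max_t\Delta_t\lesssim N^{-1/2}$. Inserting this into the bound for general $f$ proves (a).

Now let $\rho\to0$ and let $f$ depend only on $\xi$. Then (A.8) is $o_P(N^{-1/2})$. By orthogonality of martingale increments, it remains to show that

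$$\max_{t<N}\big\|\mathbf 1_{t<T}\,(w_t\varphi_t^2-f^2)(X_{t+1})\big\|_2\to0 .$$

First, $|w_t-1|\lesssim1-J_t+\|Y\|^2/N$. So $\mathbf 1_{t<T}(w_t-1)(X_{t+1})$ is bounded and tends to zero in $L^1$, uniformly in $t$. As $p>4$, Hölder's inequality allows us to replace $w_t$ by $1$.

Second, $\|\varphi_t^2-f^2\|_{L^2(P)}\lesssim\|y_t\|\lesssim\|\int fY\,d\mu_t'\|$ on $\{t<T\}$. Since $\mathbb E[fY]=0$,

$$\Big\|\int fY\,d\mu\Big\|\lesssim\|\omega_z-1\|_2\to0,\qquad\mathbb E\Big\|\frac1N\sum_{i\le t}f(X_i)Y_i\Big\|^2\lesssim\rho.\tag{A.9}$$

With probability tending to one no curve is skipped. So the bounded variable $\mathbf 1_{t<T}\|y_t\|$ tends to zero in $L^2$, uniformly in $t$. This proves (b). ∎

### A.4 Proof of Theorem 2.1

For a nonzero measure $\mu$ as in Section A.3, put $m(\mu)=\int X\,d\mu/\mu(\mathbb H)$ and $C(\mu)=\int(X-m(\mu))\otimes(X-m(\mu))\,d\mu$. Applying $\Gamma_z^\mu$ coordinatewise, define

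$$\pi_z=\frac{\Gamma_z^\mu(\xi,1)}{\Gamma_z^\mu(1,1)}\in\mathbb R^k,\qquad V_z=\Gamma_z^\mu(\xi-\pi_z,\xi-\pi_z)\in\mathbb R^{k\times k}.$$

We write elements of $\mathbb H$ as pairs $(u,y)\in\mathbb R^k\times\mathbb H_\perp$.

**Lemma A.4.** Fix $\mu$ and let $z>\|M(\mu)\|_{\mathcal L}$.

(a) The matrix $V_z$ is non-increasing in $z$. For $j\le k$, the numbers $\lambda_j(C(\mu))-z$ and $\lambda_j(V_z)-z$ have the same sign.

(b) Suppose that $C(\mu)v=zv$ with $v=(u,y)$, and put $f=u^\top(\xi-\pi_z)$. Then

$$V_zu=zu,\qquad\langle m(\mu),v\rangle=u^\top\pi_z,\qquad y=(z-M(\mu))^{-1}\int fY\,d\mu,$$

and $z\langle v,h\rangle=\Gamma_z^\mu(f,\langle\cdot,h\rangle)$ for all $h\in\mathbb H$.

*Proof.* Consider

$$F(a,y)=\int(u^\top\xi-a+\langle Y,y\rangle)^2d\mu-z\|y\|^2 .$$

This quadratic function is strongly convex in $a$ and strongly concave in $y$, so it has a saddle point. By (A.6), $u^\top V_zu=\min_a\max_yF$, which is non-increasing in $z$. Also, for $v=(u,y)$, we have $\langle v,(C(\mu)-z)v\rangle=\min_aF-z|u|^2$. Interchanging $\min$ and $\max$ shows that $V_z-z$ is the Schur complement of the negative definite $\mathbb H_\perp$-block of $C(\mu)-z$. The two operators thus have the same numbers of positive and of zero eigenvalues. This proves (a).

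For (b), put $f=u^\top\xi-\langle m(\mu),v\rangle$ and $\varphi=f+\langle Y,y\rangle$. Then $\int\varphi\,d\mu=0$ and $\int\varphi X\,d\mu=zv$. The $\mathbb H_\perp$-component of the second equation gives the formula for $y$. Hence $\int\varphi g\,d\mu=\Gamma_z^\mu(f,g)$ for every affine $g$. The choice $g=1$ gives $\langle m(\mu),v\rangle=u^\top\pi_z$, so the two definitions of $f$ agree. The choices $g=\xi$ and $g=\langle\cdot,h\rangle$ give the remaining identities. ∎

*Proof of Theorem 2.1(i).* Fix $j$, and write $\theta=\theta_j$, $d\mu=\omega_\theta\,dP$ and $v_j=(u,y)$. Note that $\theta\le\lambda_1/\epsilon$. Quantities without hats refer to $\mu$, and those with hats to the empirical measure.

Lemma A.4(b) gives $\|y\|\lesssim|u|$, so $|u|\gtrsim1$. By Lemma A.4(a), $\theta=\lambda_j(V_\theta)$. The other eigenvalues of $V_\theta$ are at distance at least $\epsilon$. Indeed, for $j<k$, condition (A-3) and Lemma A.4(a) give

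$$\lambda_{j+1}(V_\theta)\le\lambda_{j+1}(V_{\theta-\epsilon})\le\theta-\epsilon,$$

and the bound for $\lambda_{j-1}(V_\theta)$ is analogous.

By Lemma A.3, $\eta:=\|\widehat V_\theta-V_\theta\|_{\mathcal L}=O_P(N^{-1/2})$. With probability tending to one, Lemma A.4 applies to the empirical measure for all $z\ge z_0+\epsilon/2$. Monotonicity and Weyl's inequality give

$$\lambda_j(\widehat V_{\theta+\eta})\le\theta+\eta,\qquad\lambda_j(\widehat V_{\theta-\eta})\ge\theta-\eta .$$

Hence $|\hat\lambda_j-\theta|\le\eta$.

On the same range of $z$, the function $z\mapsto\widehat\Gamma_z(f,g)$ is Lipschitz, with a constant of order

$$\Big\|\frac1N\sum_if(X_i)Y_i\Big\|\;\Big\|\frac1N\sum_ig(X_i)Y_i\Big\|=O_P(1).\tag{A.10}$$

So for all $f,g$ as in Lemma A.3,

$$\widehat\Gamma_{\hat\lambda_j}(f,g)=\Gamma_\theta^\mu(f,g)+O_P(N^{-1/2}).\tag{A.11}$$

Write $\hat e_j=(\hat u,\hat y)$, with the sign chosen so that $\hat u^\top u\ge0$. By Lemma A.4(b), $\hat u$ is an eigenvector of $\widehat V_{\hat\lambda_j}=V_\theta+O_P(N^{-1/2})$ for the eigenvalue $\hat\lambda_j$. The eigengap of $V_\theta$ implies

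$$\hat u=\kappa u+O_P(N^{-1/2}),\qquad\kappa=|\hat u|/|u| .$$

With probability tending to one, $\|\hat y\|\lesssim|\hat u|$, and hence $\kappa\asymp1$. Applying Lemma A.4(b) to both measures and using (A.11), we obtain

$$\langle\bar X,\hat e_j\rangle=\hat u^\top\hat\pi_{\hat\lambda_j}=\kappa\langle m_\theta,v_j\rangle+O_P(N^{-1/2}),\qquad\langle\hat e_j,v_j\rangle=\kappa+O_P(N^{-1/2}).$$

Since $\|m_\theta\|\lesssim1$, this proves (2.2). It follows that

$$c|\delta|-O_P(1)\le\widehat S_k^{1/2}\le|\delta|+O_P(1),$$

which gives the last claim of (i). ∎

*Proof of Theorem 2.1(ii).* Let $\rho\to0$. By (A.2) and the eigengaps of $C_\theta$, we have $\theta-\lambda_j\to0$ and, after a choice of sign, $\|v_j-e_j\|\to0$. Also $\Gamma_\theta^\mu(1,1)\to1$ and $\pi_\theta\to0$.

For $f,g$ depending only on $\xi$, (A.9) shows that the quantity in (A.10) is $O_P(\rho)$. Replacing $\theta$ by $\hat\lambda_j$ in Lemma A.3(b) therefore costs $o_P(N^{-1/2})$. Apply that lemma to the pairs $(\xi,1)$ and $(1,1)$. With $\bar\xi$ the sample mean of the vectors $\xi(X_i)$, this yields

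$$\hat\pi_{\hat\lambda_j}=\pi_\theta+\bar\xi+o_P(N^{-1/2}).$$

Moreover, $\|\hat y\|=O_P(\sqrt\rho)$ by (A.9), so $\kappa\to1$ in probability. Multiply the last display by $\hat u=\kappa u+O_P(N^{-1/2})$ and use $\pi_\theta\to0$. This gives

$$\frac{\sqrt N\langle\bar X,\hat e_j\rangle}{\hat\lambda_j^{1/2}}=\frac{\sqrt N\,\bar\xi_j}{\lambda_j^{1/2}}+(1+o_P(1))\,\delta_j+o_P(1).$$

By Lyapunov's theorem, the first terms converge jointly to a standard normal vector. Now (2.3) follows by passing to subsequences along which $\delta$ converges or $|\delta|\to\infty$. The last claim holds because $\mathbb P(\chi^2_k(d)>x)$ is strictly increasing in $d$. ∎

### A.5 Proof of Theorem 2.2

The condition $\max_i\|X_i\|^2=o_P(N)$ means that $N\,\mathbb P(\|X\|^2>\eta N)\to0$ for every $\eta>0$. By (A.1), this expression is $O(N\rho^{p/2})$. It therefore tends to zero if $\mathfrak r=O(\sqrt N)$.

Choose $\eta_N\to0$ slowly, and let $\mathcal E$ be any set with $P(\mathcal E^c)=o(1/N)$ on which $\|Y\|^2\le\eta_NN$. Take

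$$z_0=(\lambda_k+\lambda_{k+1})/2,\qquad W^\circ=(1+c)C_\perp,$$

with a small constant $c>0$. Then $q^\circ\lesssim\eta_N$ on $\mathcal E$, so (A-2) holds for small $\epsilon$. By (A.2), $\|C_z-C\|_{\mathcal L}\to0$ uniformly in $z$. This gives (A-3), after decreasing $\epsilon$ if necessary. It also gives $\theta_j-\lambda_j\to0$ and $\|v_j-e_j\|\to0$.

Put $q=\langle Y,(\lambda_j-C_\perp)^{-1}Y\rangle/N$. By (2.1) and (A.2),

$$|\omega_{\theta_j}-1-q|\le o(1)\,\|Y\|^2/N+\mathbf 1_{\mathcal E^c}(1+q).$$

By (A.1) and Hölder's inequality, the right side has $L^2$-norm $o(\rho+N^{-1/2})$. Since $\mathbb EX=0$, it follows that

$$\big\|\mathbb E[\omega_{\theta_j}X]-\mathbb E[qX]\big\|=o(\rho+N^{-1/2}),\qquad\|\mathbb E[qX]\|\lesssim\rho .$$

Together with $\mathbb E\omega_{\theta_j}\to1$, this proves (2.4) and the bound on the covariance. The final claim follows from Theorem 2.1(ii). ∎

### A.6 Proof of Theorem 2.3

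Condition (A-1) holds because $\sigma$ is bounded. Write $\sigma=\sigma(Z_1)$ and $Y=\sigma\widetilde Y$, where $\widetilde Y$ is Gaussian with covariance $C_\perp$ and independent of $Z_1$.

The sets $\mathcal E$ chosen below depend only on $\widetilde Y$ and are invariant under a sign change of any $Z_n$, $n\ge2$. The iteration defining $\omega_z$ preserves this invariance. Hence $W_z$ and $C_z$ are diagonal in the basis $(e_n)$, and $m_z$ is a multiple of $e_1$. Moreover,

$$\omega_z=\frac{\mathbf 1_{\mathcal E}}{1-\sigma^2\tilde q_z},\qquad\tilde q_z=\frac{\langle\widetilde Y,(z-W_z)^{-1}\widetilde Y\rangle}N,\qquad\operatorname{Var}\tilde q_z\lesssim\frac r{N^2}.\tag{A.12}$$

*Proof of (i).* By Gaussian concentration, the assumptions of Theorem 2.2 hold. In its proof, we may take $\mathcal E=\{\|\widetilde Y\|^2\le\eta_N'N\}$ with $\eta'_N\to0$ slowly. For large $N$, we then have $v_j=e_j$ and $\delta_2=\dots=\delta_k=0$. Also,

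$$\delta_1=(1+o(1))\sqrt N\,\mathbb E[\omega_{\theta_1}Z_1].$$

Put $\tilde q=\tilde q_{\theta_1}$. Since $\tilde q\lesssim\eta_N'$ on $\mathcal E$, we may expand (A.12) in a geometric series and use independence:

$$\mathbb E[\omega_{\theta_1}Z_1]=\sum_{l\ge1}\gamma_l\,\mathbb E[\tilde q^{\,l}\mathbf 1_{\mathcal E}].$$

If all $\gamma_l$ vanish, then $\delta=0$. Otherwise, since $|\gamma_l|\le\sup\sigma^{2l}$, the series equals $(1+o(1))\gamma_\ell\,\mathbb E[\tilde q^{\,\ell}\mathbf 1_{\mathcal E}]$.

By (A.2) and convergence of Riemann sums, the mean of $N\tilde q/r$ tends to $A(s_1)$. Its variance tends to zero, and all its moments are bounded. Therefore

$$\delta_1=(1+o(1))\,\gamma_\ell\sqrt N\,\big(A(s_1)\,r/N\big)^\ell,$$

and Theorem 2.1(ii) applies.

To realize a given $\ell$, partition $\mathbb R$ into intervals $U_0,\dots,U_\ell$ such that $\mathbb E[Z_1\mathbf 1\{Z_1\in U_i\}]$ is proportional to $(-1)^i\binom\ell i$. This is done by dividing the positive half-line among the even indices and the negative half-line among the odd ones. Take $\sigma^2$ proportional to $1+i$ on $U_i$. Then $\gamma_l$ is a nonzero multiple of $\sum_i(-1)^i\binom\ell i(1+i)^l$. This sum vanishes for $l<\ell$ and not for $l=\ell$. ∎

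*Proof of (ii).* Since $\widehat S_k\ge\widehat S_1$, we may take $k=1$. The function $\psi(s)=s(1+A(s))$ has derivative $1-\int b^2/(s-b)^2\,dx$, so it is strictly increasing for $s>s_*$. Fix $s^\circ<s_1$ larger than both $s_*$ and $\sup_N\lambda_2$, and fix $z_0,z_1$ with

$$\psi(s^\circ)<z_0<z_1<\psi(s_1).$$

*Verification of (A-2).* Put $h_0=1+A(s^\circ)$, $g_0=1-1/h_0$ and $W^\circ=h_0C_\perp$. Then $W^\circ\preceq\psi(s^\circ)<z_0$. The mean of $\tilde q^\circ=\langle\widetilde Y,(z_0-W^\circ)^{-1}\widetilde Y\rangle/N$ converges to

$$g_1=A(z_0/h_0)/h_0<A(s^\circ)/h_0=g_0 .$$

By Gaussian concentration, $\mathcal E=\{\tilde q^\circ\le(g_0+g_1)/2\}$ has a complement of exponentially small probability. For small $a$, we have $q^\circ=\sigma^2\tilde q^\circ\le g_0$ on $\mathcal E$. Hence $1/(1-q^\circ)\le h_0$ there, and (A-2) holds with constants that do not depend on $a$.

*Verification of (A-3).* It suffices to show that $\lambda_1(C_{z_1})\ge z_1$ for all small $a$ and large $N$. Suppose that this fails along sequences $a\to0$ and $N\to\infty$. Passing to a subsequence, we may assume that $\mathbb E\tilde q_{z_1}\to g\le g_1$. By (A.12), $\omega_{z_1}\to h:=1/(1-g)\le h_0$ in $L^2$. By (A.1),

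$$\|W_{z_1}-hC_\perp\|_{\mathcal L}\to0,\qquad\|C_{z_1}-hC\|_{\mathcal L}\to0 .$$

Put $s=z_1/h>s^\circ$. The first limit gives $g=A(s)/h$. So $h=1+gh=1+A(s)$, that is, $\psi(s)=z_1$. Since $\psi$ is increasing, $s<s_1$. The second limit now gives $\lambda_1(C_{z_1})\to hs_1>hs=z_1$, a contradiction.

*The drift.* Fix a small $a>0$. The operator $C_{\theta_1}$ is diagonal, and its compression to $\mathbb H_\perp$ is below $z_0$. Hence $v_1=e_1$. With $\tilde q=\tilde q_{\theta_1}\ge\|\widetilde Y\|^2/(N\theta_1)$, formula (A.12) gives

$$\mathbb E[\omega_{\theta_1}Z_1]=\frac1{\sqrt{2\pi}}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\frac1{1-(1+a)\tilde q}-\frac1{1-(1-a)\tilde q}\Big)\Big]\ge\frac{2a}{\sqrt{2\pi}}\,\mathbb E[\tilde q\,\mathbf 1_{\mathcal E}]\gtrsim a .$$

Thus $\delta_1\gtrsim a\sqrt N$, and Theorem 2.1(i) completes the proof. ∎
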